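# CONSENSUS WITHOUT A DRIFT BOUND: THE MINIMAX COST OF PSEUDO-LABELS IN TEST-TIME REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Test-time reinforcement learning trains a model on its own majority answers and spends many rollouts finding them. Reusing earlier votes should lower this cost, but the existing guarantee for reuse needs a finite answer set and a bound on policy drift that optimizers do not enforce. We show that neither is needed. It suffices that training, summed over the run and averaged over prompts, loses at most a constant amount of the reward it is given. We measure a pseudo-label by how far its probability falls short of the current mode's. For $R$ visits, at most $N$ rollouts per visit, and $m\le\infty$ possible answers, the minimax average shortfall is

$$\min\big\{(m/NR)^{1/3},\ (NR)^{-1/4},\ (N^2R)^{-1/5},\ N^{-1/2}\big\}$$

up to logarithmic factors. The upper bound comes from Soft Consensus Memory (SCM), a reward-weighted moving average whose shortfall vanishes even with one rollout per visit. Soft labels are necessary for this: with hard labels, no memory and no stopping rule can beat a fresh vote by more than $O(\sqrt{\log R})$ in the worst case. We also find the exact order when the per-visit cap is lifted, and show that policy gradient with SCM keeps its usual stationarity rate.

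## 1 INTRODUCTION

Test-time reinforcement learning (TTRL) adapts a language model to unlabeled prompts (Zuo et al., 2025). At every visit to a prompt, it samples a group of rollouts, takes their most frequent answer as a pseudo-label, and rewards agreement with that label. Because the vote is repeated at each visit, its cost grows with the length of training.

OptPO (Wang et al., 2025) shortens each vote with a sequential test. Sequential Consensus Policy Optimization (SCPO; Anonymous, 2026), the starting point of this work, also carries evidence between visits through an exponential moving average (EMA). Its analysis assumes finitely many answers, whose probabilities change by at most $V$ per visit, and its tracking radius is at least $V$. Its authors note that their optimizer does not enforce this bound, and that large updates and open-ended answers remain obstacles. This leaves a basic question open: *how many rollouts does an entire training run need to keep its labels current?*

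Under arbitrary drift, old votes say nothing. However, the drift in TTRL is produced by an optimizer that tries to raise the reward it was given. Whenever the labeler moves weight to a more probable answer, the reward rises, and training does not take that gain back. Since the reward is at most one, such gains must run out, however far the policy moves.

Two difficulties stand in the way of a proof. First, a noisy labeler also makes harmful changes, and each one gives the policy room to drift again. Second, the mode may be an answer that has never been sampled, and may be a different one at the next visit. We handle both with a potential function that rises in expectation whenever the label is poor, at a rate independent of the number of answers.

Our contributions are the following (see also Table 1).

- We replace the drift bound with a one-sided condition on the reward. Proximal updates and stochastic gradient ascent satisfy it, with arbitrary parameter sharing across prompts.
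- We introduce SCM and determine the minimax label error, up to logarithmic factors, for every horizon, rollout cap, and number of answers. No gap between answers is assumed.
- We prove that capped hard labels gain almost nothing from memory in the worst case. A polynomial gain requires softening the label or lifting the cap, and we give the optimal rate for each.

**Table 1:** Minimax average deficit for an infinite answer set and constant setback, as defined in Section 3.

| Labeler | Rollouts per visit | Deficit |
|---|---|---|
| No memory | at most $N$ | $\Theta(N^{-1/2})$ |
| Hard labels, any memory | at most $N$ | $\Omega\big((N\min\{N,\log 2R\})^{-1/2}\big)$ |
| Soft labels, any memory | at most $N$ | $\widetilde\Theta\big(\min\{(NR)^{-1/4},(N^2R)^{-1/5},N^{-1/2}\}\big)$ |
| Hard or soft labels, any memory | $N$ on average | $\Theta\big(\min\{(NR)^{-1/3},N^{-1/2}\}\big)$ |

## 2 RELATED WORK

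**Theory of majority-vote training.** He et al. (2026) analyze sharpening when the majority stays fixed, and Hwang et al. (2026) study which answer training locks into. Wang et al. (2026) separate population bias from sampling error within one update. Du et al. (2026) derive rewards from the empirical distribution of a rollout group instead of its winner. The closest result is Theorem 4.6 of Anonymous (2026), which bounds the error of EMA memory under bounded drift. We know of no earlier minimax theory for the labels of a whole run.

**Sequential mode estimation and tracking.** For a fixed distribution, Anand Jain et al. (2022) give an asymptotically optimal stopping rule, and Ota et al. (2026) certify a given answer over a countable set. For changing distributions, standard guarantees depend on the number of switches (Herbster & Warmuth, 1998) or the total variation over time (Besbes et al., 2015). Both can be linear in $R$ here. Our uncapped result adapts the random queries of Cesa-Bianchi et al. (2005) and the block construction of Besbes et al. The capped results need different arguments.

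**Evolutionary learning dynamics.** Reward-proportional updates go back to Cross (1973), and Börgers et al. (2004) study rules whose expected payoff improves in a fixed environment. Our potential is related to Hofbauer's (1985) Lyapunov function for selection with mutation. Our condition on training is a discrete, stochastic analogue of the *counterclockwise* condition of Martins et al. (2024). They prove asymptotic convergence in continuous time, with finitely many strategies and exactly observed payoffs. The finite-sample rates, the treatment of infinite answer sets, and the lower bounds are new here.

## 3 SOFT CONSENSUS MEMORY (SCM)

**Problem Setup.** There are $n$ prompts and a countable answer set $\mathcal V$ of size $m\in\{2,3,\dots,\infty\}$. At visit $r=1,\dots,R$, the policy $\pi_r$ induces an answer distribution $p_x^{(r)}$ for each prompt $x$.

The *labeler* draws conditionally i.i.d. answers from these distributions. It observes only answers, but may stop adaptively and remember everything. For each prompt it outputs a finitely supported probability vector $q_x^{(r)}$, and a rollout with answer $a$ receives reward $q^{(r)}_{x,a}$. A label is *hard* if it is a point mass $e_a$, as in TTRL, OptPO, and SCPO. The *trainer* then chooses $\pi_{r+1}$, possibly at random and with knowledge of the entire history.

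The *deficit* of a label, and the average deficit of a run, are

$$\operatorname{def}(q,p)=\max_a p_a-\langle q,p\rangle,\qquad \mathcal E=\frac1R\sum_{r=1}^R\mathbb E\operatorname*{avg}_x\operatorname{def}\big(q_x^{(r)},p_x^{(r)}\big).\tag{1}$$

A vote over infinitely many rollouts has deficit zero. If the mode leads by $\Delta$, a label places weight at most $\operatorname{def}(q,p)/\Delta$ on other answers.

**Admissible Training.** The *setback* of a run is the net expected reward lost during policy updates:

$$\mathcal D=\sum_{r=1}^{R-1}\mathbb E\operatorname*{avg}_x\big\langle q_x^{(r)},\,p_x^{(r)}-p_x^{(r+1)}\big\rangle .\tag{2}$$

A trainer is *$D$-admissible* for a labeler if $\mathcal D\le D$. This is our only assumption. Individual prompts and updates may lose reward, and mass may move freely among unrewarded answers.

**Proposition 3.1 (Standard trainers are admissible).** *Let $J_r(\pi)$ be the average reward of $\pi$ under the labels of visit $r$.*

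*(i) Let $H(\pi)=\beta\operatorname{avg}_x\mathrm{KL}(\pi(\cdot\mid x)\,\|\,\pi_1(\cdot\mid x))$ with $\beta\ge0$. Suppose that $J_r(\pi_{r+1})-H(\pi_{r+1})-B_r\ge J_r(\pi_r)-H(\pi_r)$ for some proximal penalties $B_r\ge0$. Then $\mathcal D\le0$.*

*(ii) Suppose that each $J_r$ is $L$-smooth in the policy parameters. Stochastic gradient ascent with unbiased gradients of second moment at most $G^2$ and deterministic steps $\gamma_t$ has $\mathcal D\le\frac12LG^2\sum_t\gamma_t^2$.*

**Memory Update.** SCM stores one vector $q$ per prompt, which is also its label. Fix $\kappa\in(0,1]$ and $\eta\in(0,1/8]$. The *floor* $c=c(q)$ is the unique positive solution of

$$c=\kappa\sum_a\frac{q_a}{c+q_a}.\tag{3}$$

After observing an answer $A$, SCM sets

$$q'=(1-\mu)\,q+\mu\,e_A,\qquad \mu=\eta\,(c+q_A).\tag{4}$$

This is an EMA whose rate grows with the reward of the observed answer. The floor lets an unseen answer enter. It scales with the effective number of stored answers, which is the sum in (3).

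**Certified Reset.** A large rollout group can reveal at once that the memory is poor. For this case, SCM has a gate that resets $q$ to the empirical leader when the improvement is statistically clear. Algorithm 1 in Appendix A gives the full procedure.

## 4 THEORETICAL ANALYSIS

The analysis has four parts. Section 4.1 proves that one rollout per visit suffices. Section 4.2 gives the minimax rate under a cap. Section 4.3 examines the roles of soft labels and of the cap, and Section 4.4 combines SCM with policy gradient.

### 4.1 Tracking with one rollout per visit

Define

$$\Omega(q)=\min_{t>0}\Big\{t+\kappa\sum_a\log\Big(1+\frac{q_a}{t}\Big)\Big\},\qquad W(q,p)=\langle q,p\rangle+\Omega(q).\tag{5}$$

The minimizer is $c(q)$, and $0\le W\le3$.

**Proposition 4.1 (A poor label raises the potential).** *For every $p$ and $q$, update (4) with $A\sim p$ satisfies*

$$\mathbb E\,W(q',p)-W(q,p)\ \ge\ \frac{\eta\kappa}{2}\Big(\big[\operatorname{def}(q,p)-c(q)\big]_+-16\eta\Big).\tag{6}$$

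Inequality (6) involves only the current distribution. A policy update changes $W$ only through the reward $\langle q,p\rangle$, which is what admissibility controls. The size of the update therefore never enters.

**Theorem 4.2 (Tracking without a drift bound).** *Start from any label and apply (4) once per visit. Against every $D$-admissible trainer,*

$$\mathcal E\le\min\{\sqrt\kappa,\,m\kappa\}+18\eta+\frac{2(3+D)}{\eta\kappa R}.\tag{7}$$

*In particular, $\kappa=R^{-1/2}$ and $\eta=R^{-1/4}/8$ give $\mathcal E=O\big((1+D)R^{-1/4}\big)$ for all $D\ge0$ and all $m\le\infty$.*

*Remark 4.3.* This tuning uses neither $D$ nor the answer set. The benchmark is the mode at each individual visit, which is allowed to change every time. The proofs are in Appendix B.

### 4.2 Minimax rollout complexity under a cap

From now on, let $D\ge1$ and $\rho=D/(NR)$. For a class of labelers, the *minimax deficit* is the infimum over that class of the supremum of $\mathcal E$ over initial policies and $D$-admissible trainers. Let $\mathcal E^\star_{\rm cap}$ be its value for labelers that draw at most $N$ answers per prompt per visit.

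**Theorem 4.4 (Minimax deficit).** *Let $\ell=\log(2NR)$ and*

$$\varepsilon_\star=\min\Big\{(m\rho)^{1/3},\ \rho^{1/4},\ (\rho/N)^{1/5},\ N^{-1/2}\Big\}.\tag{8}$$

*There is a universal constant $C$ such that, for all $n,N,R\ge1$, $D\ge1$, and $2\le m\le\infty$,*

$$\frac{\varepsilon_\star}{C\,\ell^{1/3}}\ \le\ \mathcal E^\star_{\rm cap}\ \le\ C\,\ell\,\varepsilon_\star .$$

*SCM attains the upper bound when $\varepsilon_\star<N^{-1/2}$. A fresh majority vote attains it otherwise.*

*Remark 4.5.* For $m=\infty$ and $D=1$, the rate has three regimes:

- $(NR)^{-1/4}$ when $N\le R^{1/3}$;
- $(N^2R)^{-1/5}$ when $R^{1/3}\le N\le R^2$;
- $N^{-1/2}$ when $N\ge R^2$.

Up to logarithms, memory thus helps exactly when $R$ exceeds $\sqrt N$. For fixed $N$, open-ended answers change the exponent of $R$ from $1/3$ to $1/4$. Both bounds are proved in Appendix C.

### 4.3 Hard labels and uncapped budgets

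**Theorem 4.6 (Capped hard labels gain little from memory).** *For every $m\ge2$ and every labeler that outputs hard labels under cap $N$, some $1$-admissible trainer forces*

$$\mathcal E\ \ge\ \frac{1}{40\sqrt{N\min\{N,\log 2R\}}}.$$

For fixed $N$, the deficit of hard labels therefore stays bounded away from zero however long training lasts, while that of SCM tends to zero. The theorem covers the labeling rules of TTRL, OptPO, and SCPO, with any prior and any threshold.

**Theorem 4.7 (Uncapped budgets).** *Consider labelers that draw at most $nNR$ answers in expectation over the run, with no cap. Their minimax deficit is $\Theta\big(\min\{\rho^{1/3},N^{-1/2}\}\big)$, uniformly in $n$ and $m$. It is attained by keeping a hard label and voting again at randomly chosen visits.*

*Remark 4.8.* For constant $D$, deficit $\tau$ thus costs order $\tau^{-3}$ rollouts per prompt over a long run if large groups are allowed. With one rollout per visit and an infinite answer set, it costs order $\tau^{-4}$, up to logarithms. Without memory it costs order $R\tau^{-2}$. Appendix D contains the proofs.

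### 4.4 Policy gradient with remembered labels

**Corollary 4.9 (Convergence of training).** *Suppose that $\theta\mapsto\langle q,p_\theta(\cdot\mid x)\rangle$ is $L$-smooth for all $q,x$, and that $\mathbb E\|\nabla\log\pi_\theta(y\mid x)\|^2\le G^2$. Assume that differentiation and expectation commute. Run SCM with the tuning of Theorem 4.2. Between visits, on any fixed schedule, take a total of $T$ steps*

$$\theta\leftarrow\theta+\gamma\,q_{x,\operatorname{ans}(y)}\nabla\log\pi_\theta(y\mid x),\qquad\gamma=\frac1{G\sqrt{LT}},$$

*each with a uniform prompt $x$ and one fresh rollout $y$. If $r(t)$ is the visit preceding step $t$, then*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla J_{r(t)}(\theta_t)\|^2\le4G\sqrt{L/T},\qquad\mathcal E\le60R^{-1/4}.$$

*Remark 4.10.* The first bound is the usual rate for stochastic gradient ascent on a fixed verifier reward, with the usual step size. Training need not be slowed to let the memory keep up. See Appendix E.

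## 5 LIMITATIONS AND CONCLUSION

Old votes remain useful under large policy updates because those updates pursue the reward that the votes defined. This property alone determines the minimax cost of pseudo-labeling up to logarithmic factors, including for open-ended answers.

The guarantees concern consensus rather than correctness. They hold on average over the run and do not certify individual visits. The lower bounds use worst-case admissible trainers and labelers that see only answers, so a particular optimizer or access to likelihoods may permit better rates. We do not prove that clipped, normalized GRPO has constant setback, although (7) holds with whatever setback it incurs. The constants are not optimized, and we report no experiments.

---

The appendices contain the following.

- Appendix A states the algorithm.
- Appendix B proves the potential inequality and the one-rollout bound.
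- Appendix C proves the minimax theorem.
- Appendix D treats hard labels and uncapped budgets.
- Appendix E treats the trainers.

## A SCM ALGORITHM

**Algorithm 1** Soft Consensus Memory, run separately for each prompt

**Require:** cap $N$, horizon $R$, and $\varepsilon=\varepsilon_\star<N^{-1/2}$.

Set $\kappa=\max\{\varepsilon/m,\ \varepsilon^2,\ N\varepsilon^3\}$ and $\eta=\varepsilon/8$. Initialize $q$ to any point mass.

If $N=1$, apply (4) once at each visit and output $q$. Otherwise, set

$$M=\lfloor N/2\rfloor,\qquad h=\sqrt{2/M}+\sqrt{\log\big(2(M+1)NR\big)/M},$$

and do the following at each visit.

1. Draw $M$ answers, with empirical distribution $\hat p$ and leader $\hat a$. Put $p_a^-=[\sqrt{\hat p_a}-h]_+^2$ and $p_a^+=(\sqrt{\hat p_a}+h)^2$.
2. Repeat $M$ times:
   - **Gate.** If $p^-_{\hat a}\ge\langle q,p^+\rangle+\Omega(q)$, set $q\leftarrow e_{\hat a}$.
   - **Update.** If $c(q)\le\varepsilon$, draw a fresh answer and apply (4).
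3. Output $q$.

## B THE POTENTIAL INEQUALITY

Write $\psi(q,t)$ for the expression minimized in (5), and let $S_t(q)=\sum_aq_a/(t+q_a)$. For given $q$ and $p$, abbreviate

$$c=c(q),\qquad s_a=\frac{q_a}{c+q_a},\qquad S=\sum_as_a=\frac c\kappa,\qquad p^\star=\max_ap_a .$$

### B.1 Properties of the floor

**Lemma B.1.** *The floor $c$ is the unique minimizer of $\psi(q,\cdot)$. Moreover:*

*(i) $S\ge\frac12$ and $c\le\min\{\sqrt\kappa,\ \kappa|\operatorname{supp}q|\}$.*

*(ii) $0\le\Omega(q)\le\min\{2\sqrt\kappa,\ c\,(2+\log(1+2/\kappa))\}$.*

*(iii) After update (4), $S'=S_c(q')$ satisfies $-\mu S\le S'-S\le\eta$, and $c(q')\le2c$.*

*Proof.* The derivative $\partial_t\psi=1-\kappa S_t(q)/t$ is strictly increasing and vanishes at $c$.

(i) From $S\le1/c$ we get $c\le\sqrt\kappa\le1$, and hence $S\ge1/(1+c)\ge\frac12$. Also $S\le|\operatorname{supp}q|$.

(ii) Taking $t=\sqrt\kappa$ gives the first upper bound. For $u\ge0$, the inequality $\log(1+u)\le u$ rearranges to $\log(1+u)\le\frac u{1+u}(1+\log(1+u))$. Apply this with $u=q_a/c\le2/\kappa$, sum over $a$, and use $\kappa S=c$.

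(iii) Only coordinate $A$ can increase. Its term in $S_c$ grows by at most $(q_A'-q_A)/(c+q_A)\le\eta$. The map $u\mapsto u/(c+u)$ is increasing, concave, and zero at zero, so $q'\ge(1-\mu)q$ gives $S'\ge(1-\mu)S$. Finally, $\kappa S_{2c}(q')\le\kappa(S+\eta)\le2c$, so $c(q')\le2c$. □

### B.2 Proof of Proposition 4.1

Put $\lambda=c+\langle q,p\rangle$, $w=\lambda S$, and $d_a=p_a-\lambda s_a$. The normalized increments are

$$\delta_a=\frac{q_a'-q_a}{c+q_a}=\eta\big(\mathbf 1\{A=a\}-(c+q_A)s_a\big),\qquad\mathbb E\,\delta_a=\eta d_a .$$

Define

$$Q=\sum_a(c+q_a)d_a^2,\qquad\Gamma=Q+\kappa(1-w)^2 .$$

All sums converge absolutely, since $\sum_a|d_a|\le1+w$.

**Control the change of the floor.** The function $v\mapsto\sum_a\log(1+q_a'e^{-v}/c)$ is convex, with derivative $-S'$ at $0$. With $z=S'/S$ and $c=\kappa S$, this gives

$$\psi(q',ce^v)\ge\psi(q',c)+c\,(e^v-1-zv).$$

The last bracket has minimum $z-1-z\log z\ge-(z-1)^2$. Hence

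$$\Omega(q')\ge\psi(q',c)-\kappa(S'-S)^2/S .$$

Next, $\psi(q',c)-\Omega(q)=\kappa\sum_a\log(1+\delta_a)$. Since $\delta_a\ge-\mu\ge-\frac14$, we have $\log(1+\delta_a)\ge\delta_a-\delta_a^2$.

Now $0\le\delta_A\le\eta$, and $\delta_a=-\mu s_a$ for $a\ne A$. Thus $\sum_a\delta_a^2\le\eta^2+\mu^2S$. Lemma B.1 also gives $(S'-S)^2/S\le2\eta^2+\mu^2S$. Together,

$$W(q',p)-W(q,p)\ge\sum_a\delta_a\big((c+q_a)p_a+\kappa\big)-\kappa\,(3\eta^2+2\mu^2S).\tag{9}$$

**Compute the first-order gain.** Directly from the definitions,

$$(c+q_a)p_a=(c+q_a)d_a+\lambda q_a,\qquad\sum_a(c+q_a)d_a=0,\qquad\sum_ad_a=1-w .$$

The last two identities give $\sum_aq_ad_a=-c(1-w)$. The sum in (9) therefore has expectation

$$\eta\big(Q+(\kappa-c\lambda)(1-w)\big)=\eta\,\Gamma,$$

because $c\lambda=\kappa w$. The floor (3) is chosen to complete this square.

**Absorb the noise.** Since $c+q_A\le2$ and $\mathbb E(c+q_A)=\lambda$, we have $\mathbb E\mu^2\le2\eta^2\lambda$. The subtracted term in (9) thus has expectation at most

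$$\kappa\eta^2(3+4w)\le\kappa\eta^2\big(8+4(1-w)^2\big),$$

where the inequality is $(2w-3)^2\ge0$. As $\eta\le1/8$,

$$\mathbb E\,W(q',p)-W(q,p)\ge\tfrac\eta2\Gamma-8\kappa\eta^2.\tag{10}$$

**Compare the gain with the deficit.** Let $\Delta=p^\star-\lambda=\operatorname{def}(q,p)-c\le1$, and suppose $\Delta>0$. At a mode $a$ we have $(c+q_a)d_a=(c+q_a)\Delta+c\lambda$. By the AM–GM inequality,

$$Q\ge\frac{\big((c+q_a)\Delta+c\lambda\big)^2}{c+q_a}\ge4c\lambda\Delta=4\kappa w\Delta .$$

Hence $\Gamma/\kappa\ge\Delta\big(4w+(1-w)^2\big)=\Delta(1+w)^2\ge\Delta$. Since $\Gamma\ge0$ always, $\Gamma\ge\kappa[\Delta]_+$. Substituting into (10) proves (6). □

### B.3 Proof of Theorem 4.2

For one prompt, let $I_r=W(q^{(r)},p^{(r)})-W(q^{(r-1)},p^{(r)})$. Then

$$\sum_{r=1}^RI_r=W(q^{(R)},p^{(R)})-W(q^{(0)},p^{(1)})+\sum_{r<R}\langle q^{(r)},p^{(r)}-p^{(r+1)}\rangle .$$

By Lemma B.1(ii), $0\le W\le3$. Therefore, for any labeler,

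$$\sum_r\mathbb E\operatorname*{avg}_xI_r\le3+\mathcal D.\tag{11}$$

Conditional on the history before visit $r$, both $p^{(r)}$ and $q^{(r-1)}$ are fixed, so (6) bounds $\mathbb E I_r$ from below. In addition, $\operatorname{def}(q^{(r)},p^{(r)})\le\operatorname{def}(q^{(r-1)},p^{(r)})+2\eta$, since $\mu\le2\eta$. Summing over visits and using $c\le\min\{\sqrt\kappa,m\kappa\}$ gives (7). □

## C MINIMAX RATE UNDER A CAP

### C.1 Upper bound in Theorem 4.4

Let $\hat a$ be the leader of $B$ fresh answers. Then $p^\star-p_{\hat a}\le\sqrt2\,\|\hat p-p\|_2$ and $\mathbb E\|\hat p-p\|_2^2\le1/B$, so

$$\mathbb E\operatorname{def}(e_{\hat a},p)\le\sqrt{2/B}.\tag{12}$$

This settles the case $\varepsilon_\star=N^{-1/2}$. Otherwise, the parameters of Algorithm 1 satisfy

$$\varepsilon^2\kappa=\rho,\qquad\frac1{NR}\le\rho\le\kappa\le\varepsilon,\qquad\eta\kappa N\le1.\tag{13}$$

If $N=1$, then $\min\{\sqrt\kappa,m\kappa\}\le\varepsilon$, and (7) gives $\mathcal E=O(\varepsilon)$. Assume now that $N\ge2$, so that $M\ge N/3$ and $Nh^2=O(\ell)$.

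A point mass has $c\le\kappa\le\varepsilon$, and an update is made only when $c\le\varepsilon$. By Lemma B.1, every label reached by the algorithm therefore satisfies

$$c\le2\varepsilon,\qquad\Omega\le\omega:=2\varepsilon\big(2+\log(1+2/\kappa)\big)=O(\varepsilon\ell).$$

Set $b=2\omega+2\varepsilon+72Nh^2\varepsilon$. Then $3\varepsilon\le b=O(\varepsilon\ell)$.

**Concentrate the gate sample.** Fix a visit and condition on the preceding history. Put each answer with $p_a\ge1/M$ in its own group. Pack the others greedily into groups of mass at most $2/M$, all but one of mass at least $1/M$. There are at most $M+1$ groups.

By Chernoff's bound and $\mathrm{kl}(u\|v)\ge(\sqrt u-\sqrt v)^2$, the square roots of a group's empirical and true masses differ by more than $t$ with probability at most $2e^{-Mt^2}$. An answer's true and empirical masses are at most those of its group. With probability at least $1-1/(NR)$, therefore,

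$$|\sqrt{\hat p_a}-\sqrt{p_a}|\le h\quad\text{for all }a .$$

Call the visit *good* if this holds. At a good visit, $p^-\le p\le p^+$, so a reset cannot decrease $W$. Also

$$p^-_{\hat a}\ge p^\star-4h\sqrt{p^\star},\qquad p_a^+\le p_a+4h\sqrt{p^\star}+4h^2 .$$

Whenever the gate does not reset, it follows that

$$\operatorname{def}(q,p)\le\omega+8h\sqrt{p^\star}+4h^2.\tag{14}$$

**Show that updates are skipped only at small deficits.** Suppose that $c>\varepsilon$ after a gate step of a good visit. No reset occurred in that step, so (14) holds. Lemma B.1(i) gives $\kappa>\max\{\varepsilon^2,\varepsilon/m\}$. Thus $\kappa=N\varepsilon^3$ and $N\varepsilon>1$.

Write $g=\operatorname{def}(q,p)$. Since $q_a\ge cs_a$ and $s_a\le1$,

$$g\ge c\sum_as_a(p^\star-p_a)\ge c\,(p^\star S-1)=p^\star c^2/\kappa-c .$$

Hence $p^\star\le N\varepsilon(g+2\varepsilon)$, and AM–GM gives

$$8h\sqrt{p^\star}\le\tfrac12(g+2\varepsilon)+32Nh^2\varepsilon .$$

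Substituting into (14), and using $h^2\le Nh^2\varepsilon$, yields $g\le b$.

**Sum within a visit.** Condition also on a good gate sample. Let $q_j$ be the label after the $j$th gate step, and let $q_{M+1}$ be the output. Put $W_j=\mathbb E\,W(q_j,p)$ and $g_j=\mathbb E\operatorname{def}(q_j,p)$. Then

$$W_{j+1}-W_j\ge\tfrac{\eta\kappa}2(g_j-b),\qquad1\le j\le M.\tag{15}$$

To see this, condition on $q_j$. If an update is made, apply (6) with $c+16\eta\le3\varepsilon\le b$. If it is skipped, the potential is unchanged and the deficit is at most $b$. A subsequent gate step cannot lower the potential.

By (13) and (15), $W_{M+1}\ge W_j-b$ for every $j$. Since $0\le\Omega\le\omega$, this implies $g_{M+1}\le g_j+b+\omega$. Averaging over $j$ and summing (15),

$$g_{M+1}\le\frac{2\,(W_{M+1}-W_1)}{\eta\kappa M}+2b+\omega .$$

The first gate step cannot lower the potential either, so $W_{M+1}-W_1$ is at most the conditional mean of $I_r$.

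**Sum across visits.** At a visit that is not good, the deficit is at most $1$ and $I_r\ge-3$. Combining these bounds with (11),

$$\mathcal E\le\frac{2(6+D)}{\eta\kappa MR}+2b+\omega+\frac1{NR}=O\Big(\frac{\rho}{\varepsilon\kappa}+\varepsilon\ell\Big)=O(\varepsilon\ell).\qquad\square$$

### C.2 Lower bound in Theorem 4.4

At each visit, the trainer hides a small advantage on a new random answer. It centers the next policy at the posterior mean of the current one, so no label loses reward in expectation. Setback arises only when this center wanders too far and must be reset.

**Construct the trainer.** Take an integer $2\le K\le m$ and $\nu>0$ such that

$$\nu K\le\tfrac12,\qquad\chi:=88NK\nu^2\le\tfrac1{32}.\tag{16}$$

Let $\alpha=8\log(8K)$. Treat the prompts independently. The state is a vector $u\in\mathbb R^K$ with $\sum_au_a=0$ and $\|u\|_\infty\le\frac14$, initially zero. At each visit, draw $Z$ uniformly from $[K]$ and set

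$$p_a=\tfrac1K+\nu\big(u_a+\mathbf 1\{a=Z\}-\tfrac1K\big)\ \ge\ \tfrac1{2K}.$$

We may assume that all $N$ answers are generated, since the trainer can draw any that the labeler declines. Define

$$X_a=\mathbb P(Z=a\mid\text{past, these answers})-\tfrac1K .$$

The posterior mean of $p$ is $\frac1K\mathbf 1+\nu(u+X)$. The next state is $u'=u+X$ if $\|X\|_\infty\le1/\alpha$ and $\|u+X\|_\infty\le\frac14$. Otherwise the trainer *resets* to $u'=0$.

**Bound the information in one visit.** Condition on the past. Let $P_a$ be the law of the $N$ answers given $Z=a$, and let $\bar P$ be the average of these laws.

For $a\ne a'$, write the one-sample likelihood ratio as $1+\xi$. Under $P_{a'}$ we have $\mathbb E\xi=0$, $|\xi|\le2\nu K\le1$, and $\mathbb E\xi^2\le4K\nu^2$. Thus $\mathbb E(1+\xi)^4\le1+44K\nu^2$. By independence and convexity of $t\mapsto t^{-3}$,

$$\mathbb E_{\bar P}(P_a/\bar P)^4\le\operatorname*{avg}_{a'}\mathbb E_{P_{a'}}(P_a/P_{a'})^4\le e^{\chi/2}\le1+\chi .$$

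The variable $Y=KX_a=P_a/\bar P-1$ has mean zero and is at least $-1$. So $\chi\ge\mathbb E[6Y^2+4Y^3+Y^4]\ge\mathbb E[2Y^2+Y^4]$. This gives

$$\mathbb EX_a=0,\qquad\mathbb EX_a^2\le\chi/K^2,\qquad\mathbb EX_a^4\le\chi/K^4.\tag{17}$$

**Bound the deficit.** We have $\mathbb E\max_ap_a\ge\mathbb Ep_Z\ge\frac1K+\frac\nu2$. The label is conditionally independent of $Z$ given the past and the answers, so

$$\mathbb E\langle q,p\rangle\le\tfrac1K+\nu\big(\tfrac14+\mathbb E\max_aX_a\big)\le\tfrac1K+\nu\big(\tfrac14+\sqrt{\chi/K}\big)\le\tfrac1K+\tfrac{3\nu}8 .$$

Every labeler therefore has $\mathcal E\ge\nu/8$.

**Count the resets.** Let

$$C_0=\min\Big\{\tfrac18,\ \inf_{k\ge2}\frac{k}{4(8\log 8k)^3}\Big\}>0,\qquad B=\frac{C_0K^2}{\alpha\chi}.$$

Consider the first $\lfloor B\rfloor$ visits of a cycle that starts at $u=0$ and ends at the next reset. By (17) and Markov's inequality, the probability that some $\|X\|_\infty$ exceeds $1/\alpha$ is at most

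$$BK\alpha^4\chi/K^4=C_0\alpha^3/K\le\tfrac14 .$$

Next, $e^t\mathbf 1\{t\le1\}\le1+t+t^2$ for all real $t$. Hence

$$\mathbb E\big[e^{\pm\alpha X_a}\mathbf 1\{\|X\|_\infty\le1/\alpha\}\big]\le e^{\alpha^2\chi/K^2}.$$

Apply Ville's inequality to the $2K$ resulting exponential supermartingales. The probability that $\|u+X\|_\infty$ exceeds $\frac14$ during these visits, before any large increment, is at most

$$2K\exp\big(-\alpha/4+B\alpha^2\chi/K^2\big)\le2Ke^{-\alpha/8}=\tfrac14 .$$

The cycles are i.i.d., and each lasts more than $B$ visits with probability at least $\frac12$. At most $R/B+1$ such long cycles can begin during the run. By Wald's identity, the expected number of cycles begun, and hence of resets, is at most $2(R/B+1)$.

**Verify admissibility.** The expected setback of one update is $\nu\,\mathbb E\langle q,u+X-u'\rangle$. The inner product is zero without a reset, and at most $\frac54$ with one. For every labeler,

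$$\mathcal D\le\tfrac52\nu\Big(\frac RB+1\Big)=\tfrac52\nu+\frac{220\,\alpha\nu^3NR}{C_0K}.\tag{18}$$

Now let $K_0=\min\{m,\ 1/\varepsilon_\star,\ 1/(N\varepsilon_\star^2)\}\ge1$. Choose

$$K=\max\{2,\lceil K_0\rceil\}\le\min\{m,2K_0\},\qquad\nu=\frac{\varepsilon_\star}{C_1\alpha^{1/3}}.$$

By (8), $\varepsilon_\star^3/K\le\max\{\varepsilon_\star^3/m,\ \varepsilon_\star^4,\ N\varepsilon_\star^5\}\le\rho$. For a sufficiently large universal $C_1$, (16) holds and the right side of (18) is at most $D$.

Finally, $K\le2/\varepsilon_\star\le2\sqrt{NR}$, so $\alpha=O(\ell)$. Thus $\mathcal E\ge\nu/8\ge\varepsilon_\star/(C\ell^{1/3})$. □

## D HARD LABELS AND UNCAPPED BUDGETS

We use the bound $\log\frac{1+2\nu}{1-2\nu}\le5\nu$, valid for $0\le\nu\le\frac18$.

### D.1 Proof of Theorem 4.6

Let $k=\min\{N,\log2R\}$ and $\nu=1/(10\sqrt{Nk})\le\frac18$. For each prompt, call the previous label the *incumbent*, with an arbitrary choice at the first visit. Pick any other answer as its rival.

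The trainer gives these two answers probabilities $\frac12+\nu Z$ and $\frac12-\nu Z$, respectively. The sign $Z$ is drawn afresh for each prompt and visit, with $\mathbb P(Z=1)=\frac34$. Whatever label is output, its expected probability at the next visit is $\frac12+\frac\nu2$.

Let $P_\pm$ be the laws of $N$ answers given $Z=\pm1$. Put $\Lambda=P_-/P_+$ and $\zeta=P_-(\Lambda>3)$. The best possible label is the answer with the larger posterior mean. Summing over answer sequences, every label therefore has expected current probability at most

$$\tfrac12+\tfrac\nu2+2\nu\sum\big[\tfrac14P_--\tfrac34P_+\big]_+\ \le\ \tfrac12+\tfrac\nu2+\tfrac\nu2\zeta .$$

Since the mode has probability $\frac12+\nu$, we obtain $\mathcal E\ge\nu(1-\zeta)/2$ and $\mathcal D\le R\nu\zeta/2$.

It remains to bound $\zeta$. Under $P_-$, the variable $\log\Lambda$ is a sum of $N$ independent terms in $[-5\nu,5\nu]$, with total mean at most $10N\nu^2=1/(10k)$.

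- If $k=N$, then $\log\Lambda\le\frac12<\log3$, so $\zeta=0$.
- Otherwise, $\log3-1/(10k)\ge0.9$, and Hoeffding's inequality gives $\zeta\le e^{-1.62k}\le1/(2R)$.

In both cases $\mathcal D\le\nu/4\le1$ and $\mathcal E\ge\nu/4$. □

### D.2 Proof of Theorem 4.7

**Upper bound.** Let $B=\max\{N,\lceil\rho^{-2/3}\rceil\}$, $\beta=N/B$, and $v=\sqrt{2/B}$. At each visit, once the policy is fixed, replace the label by a vote of size $B$ with probability $\beta$. Otherwise keep it. This uses $N$ answers per prompt per visit in expectation.

Put $g_r=\mathbb E\operatorname{avg}_x\operatorname{def}(q^{(r-1)},p^{(r)})$. By (12),

$$\mathbb E\operatorname*{avg}_x\langle q^{(r)}-q^{(r-1)},p^{(r)}\rangle\ge\beta(g_r-v).$$

The telescoping identity of Appendix B.3, with $\Omega=0$, shows that the left sides sum to at most $1+D$. The expected deficit at visit $r$ is at most $(1-\beta)g_r+\beta v$. Hence

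$$\mathcal E\le v+\frac{(1-\beta)(1+D)}{\beta R}.$$

If $B=N$, this equals $\sqrt{2/N}$, and $N^{-1/2}\le\rho^{1/3}$. Otherwise it is at most $6\rho^{1/3}$, and $\rho^{1/3}<N^{-1/2}$.

**Lower bound.** Let $\nu=\frac1{16}\min\{\rho^{1/3},N^{-1/2}\}$ and $K=\min\{R,\lfloor D/(2\nu)\rfloor\}$. Form $K$ consecutive blocks of $\lfloor R/K\rfloor$ visits, which cover at least half of the run. Freeze the policy after the last block.

In block $j$, give prompt $x$ the distribution $(\frac12+\nu\sigma_{xj},\frac12-\nu\sigma_{xj})$, with independent uniform signs $\sigma_{xj}$. Then $\mathcal D\le2\nu K\le D$.

Let $T_{xj}$ count the answers drawn for prompt $x$ in block $j$. Let $\mathrm{TV}_{xj}$ be the total variation distance between the laws of the observations through that block under $\sigma_{xj}=\pm1$. Each of the $T_{xj}$ answers contributes at most $10\nu^2$ to the KL divergence, and $\mathbb E[T_{xj}\mid\sigma_{xj}=1]\le2\,\mathbb ET_{xj}$. The chain rule and Pinsker's inequality give

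$$\mathrm{TV}_{xj}\le\sqrt{10\nu^2\,\mathbb ET_{xj}}.$$

The average of $\mathbb ET_{xj}$ is at most $NR/K\le\max\{N,4\nu/\rho\}$. By Jensen's inequality, the average of $\mathrm{TV}_{xj}$ is at most $\frac12$. Every visit in block $j$ has expected deficit at least $\nu(1-\mathrm{TV}_{xj})$ for prompt $x$. Therefore $\mathcal E\ge\nu/4$. □

**Labelers without memory.** Suppose that each label depends only on the current visit. Fix one random sign per prompt for the whole run, with $\nu=N^{-1/2}/16$, so that $\mathcal D=0$. The same two-point argument, applied to each visit, gives $\mathcal E\ge\nu/2$. Together with (12), this proves the first row of Table 1.

## E ADMISSIBLE TRAINERS

*Proof of Proposition 3.1.* In (i), the reward lost in update $r$ is at most $H(\pi_r)-H(\pi_{r+1})$. These terms sum to $-H(\pi_R)\le0$.

In (ii), smoothness gives, for each step,

$$\mathbb E\big[J_{r(t)}(\theta_{t+1})-J_{r(t)}(\theta_t)\big]\ge\gamma_t\,\mathbb E\|\nabla J_{r(t)}(\theta_t)\|^2-\tfrac12LG^2\gamma_t^2 .$$

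Summing over steps,

$$\mathcal D\le\tfrac12LG^2\sum_t\gamma_t^2-\sum_t\gamma_t\,\mathbb E\|\nabla J_{r(t)}(\theta_t)\|^2.\tag{19}$$

Dropping the last sum proves the claim. □

*Proof of Corollary 4.9.* The gradient estimate is unbiased and has second moment at most $G^2$, since rewards lie in $[0,1]$. By (19),

$$\mathcal D\le\tfrac12-\gamma\sum_t\mathbb E\|\nabla J_{r(t)}(\theta_t)\|^2 .$$

Applying (7) with $D=\frac12$ gives $\mathcal E\le60R^{-1/4}$.

In the other direction, (6) and (11) give $3+\mathcal D\ge-8\kappa\eta^2R=-\frac18$. Hence $\gamma\sum_t\mathbb E\|\nabla J_{r(t)}(\theta_t)\|^2\le4$. Dividing by $\gamma T$ completes the proof. □
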